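\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\unadj}{\mathrm{unadj}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Isotonic adjustment dominates every adjustment set under monotone,
positively dependent confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusting for a noisy proxy of a single confounder reduces bias under known
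monotonicity and dependence conditions. With several covariates this guarantee is
lost, because a proxy or an instrument can amplify the bias due to the other
confounders. We show that constraining the outcome regression restores it. Suppose
that the propensity score and the mean outcomes are non-decreasing in all measured
and unmeasured variables, and that these variables satisfy a positive dependence
condition. Fit the outcome by isotonic regression on all measured covariates, and
standardize. At the population level, this adjustment never overcorrects, and it is
no more biased than ordinary adjustment for \emph{any} subset or binning of the
covariates. The proxies may have any accuracy and may directly affect treatment and
outcome. Our dependence condition is necessary and sufficient for the guarantee to
hold whichever subset or binning is available. For covariates on a finite grid, no
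other closed least squares working model provides the guarantee. In the linear
version of the model, sign-constrained least squares returns exactly the least
biased of the $2^d$ regressions on $d$ covariates. For sub-Gaussian data we bound
its sampling error, allowing $d$ to exceed the sample size, and the rate is minimax
optimal when each confounder has many proxies.
\end{abstract}

\section{Introduction}
Greenland (1980) argued that adjusting for a nondifferentially mismeasured
confounder moves an estimate part of the way from the crude association to the
causal effect. Conditions for this attenuation have been given for binary
confounders (Ogburn and VanderWeele, 2012), ordinal and discrete confounders (Ogburn
and VanderWeele, 2013; Pe\~na et al., 2021), and dichotomized confounders (Gabriel
et al., 2022). Zhang and Lee (2024) cover any scalar confounder that acts
monotonically and whose proxy has a monotone likelihood ratio. Under similar
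monotonicity conditions, a second literature reaches the opposite conclusion for
instruments, which can amplify bias (Pearl, 2010; Wooldridge, 2016; Ding et al.,
2017). A study with many covariates is exposed to both phenomena. An accurate proxy
of one confounder can act as an instrument relative to another, so that adjustment
increases bias even when the confounders are independent and all act in the same
direction (Example~\ref{ex:two}). The usual advice is to include proxies and exclude
instruments (VanderWeele, 2019), but many covariates are partly both, and guidance
on them has relied heavily on simulation (Fewell et al., 2007; Myers et al., 2011).

In this paper, we show that the choice can be avoided when all variables act in a
common direction and are positively dependent. The analyst includes every covariate
and constrains the fitted outcome regression to be monotone. For every subset or
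binning $D$ of the covariates, Theorem~\ref{thm:main} gives the population
inequalities
\[
\text{true effect}\ \le\ \text{isotonically adjusted effect}\ \le\
\text{effect adjusted for } D \text{ in the ordinary way}.
\]
The observed regression need not be monotone. Indeed, the constraint helps only when
it is misspecified, and it can then beat the best adjustment set by an arbitrarily
large factor (Example~\ref{ex:gain}). Two converses show that the dependence
condition is necessary for Theorem~\ref{thm:main} (Theorem~\ref{thm:nec}) and that,
on a finite grid, the monotone working model is the only closed one with this
property (Theorem~\ref{thm:unique}). Theorems~\ref{thm:linear}--\ref{thm:lower}
treat real-valued treatments with a constant effect, including finite-sample upper
and lower bounds in the linear case.

Our work is also related to partial identification. The proof that we do not
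overcorrect combines the covariance argument of VanderWeele (2008) with the
reasoning behind the monotone instrument bounds of Manski and Pepper (2000).
Sign-constrained regression has been studied as a form of regularization
(Meinshausen, 2013; Slawski and Hein, 2013) and as a way to shorten confidence
intervals (Ketz and McCloskey, 2021). To our knowledge, its domination of all
adjustment sets under unmeasured confounding is new. Unlike proximal methods (Miao
et al., 2018), we do not identify the effect, and we allow confounders that have no
proxy at all.

\section{Background and Notation}
Let $A$ be a binary treatment and $Y$ an outcome, with square-integrable potential
outcomes $Y(0),Y(1)$. Let $C=(C_1,\dots,C_d)$ be measured pretreatment covariates,
let $U$ be a vector of unmeasured variables, and put $V=(U,C)$. We assume that $V$
takes values in a product $\mathcal V$ of sets, each an interval or a set of
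integers. Vectors are ordered coordinatewise, and all functions are Borel
measurable. Write
\[
e(v)=P(A=1\mid V=v),\qquad m_a(v)=E(Y\mid A=a,V=v).
\]
Further covariates $X$ with unrestricted effects can be handled by reading every
assumption and every regression as conditional on $X$.

A \emph{coarsening} of $C$ is a vector $D=(\chi_1(C_1),\dots,\chi_d(C_d))$ in which
each $\chi_j$ is the identity or a non-decreasing function with finitely many
values. Thus each covariate is kept, binned, or (if $\chi_j$ is constant) dropped.
For two coarsenings, $D'\preceq D$ means that $D'$ is a non-decreasing function of
$D$. In particular, $D'\preceq C$ always holds. With $e_D=P(A=1\mid D)$ and
$r_a^D=E(Y\mid A=a,D)$, ordinary adjustment for $D$ gives
\[
\mu_a^{\adj}(D)=E(r_a^D).
\]
A constant $D$ gives $\mu_a^{\unadj}=E(Y\mid A=a)$.

For a random vector $W$, let $\M(W)$ be the $L^2$ closure of the set of bounded
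non-decreasing functions of $W$. This closed convex cone contains all constants and
all square-integrable non-decreasing functions of $W$. It is stable under maxima,
minima, and composition with non-decreasing Lipschitz maps. The \emph{isotonic
adjustment} for $D$ is
\[
\mu_a^{\iso}(D)=E(g_a^D),\qquad
g_a^D=\operatorname*{arg\,min}_{g\in\M(D)}E\big[1\{A=a\}(Y-g)^2\big].
\]
It depends only on the observed distribution and has no tuning parameter.

\section{Monotone and positively dependent confounding}
\subsection{Assumptions}
The first assumption says that measuring $V$ would remove all confounding.

\begin{assumption}[Causal assumptions]\label{a:causal}
(i) $Y=Y(A)$; (ii) $\epsilon\le e(v)\le1-\epsilon$ for some $\epsilon>0$ and all
$v$; (iii) $Y(a)\indep A\mid V$ for $a=0,1$.
\end{assumption}

Parts (i) and (iii) are used only through the identity $E\{Y(a)\}=E\{m_a(V)\}$.

\begin{assumption}[Monotonicity]\label{a:mono}
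The functions $e$, $m_0$ and $m_1$ are non-decreasing.
\end{assumption}

These functions may be constant in any coordinate. A nondifferential proxy enters
none of them, an instrument enters only $e$, and a measured confounder enters all
three. The analyst need not know which covariate is which. A noisy measurement that
itself influences treatment, as a recorded blood pressure does, is also allowed.

\begin{defn}\label{d:cpd}
We say that $V$ is \emph{conditionally positively dependent} on a coarsening $D$ if,
for all $f,h\in\M(V)$,
\[
\text{(i) } E(f\mid D)\in\M(D),\qquad
\text{(ii) } \cov(f,h\mid D)\ge0\ \text{ almost surely}.
\]
\end{defn}

By $L^2$ continuity, it suffices to check bounded non-decreasing $f$ and $h$.
Part~(i) is a multivariate form of regression dependence (Lehmann, 1966), and
part~(ii) is a conditional form of association (Esary et al., 1967).

\begin{assumption}[Positive dependence]\label{a:dep}
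$V$ is conditionally positively dependent on every coarsening of $C$.
\end{assumption}

This assumption concerns the law of $V$ alone. We assume nothing about dependence
within a treatment arm, where conditioning on $A$ often makes independent causes of
treatment negatively dependent. Section~\ref{s:exam} gives sufficient conditions.

\section{Main Result}
We begin with two classical properties of isotonic regression (see Barlow et al.,
1972). Proofs not given in the text are in the appendix.

\begin{lemma}\label{l:proj}
Under Assumption~\ref{a:causal}, $g_a^D$ exists and is almost surely unique. For
every $h\in\M(D)$:
\begin{enumerate}
\item[(a)] $E[1\{A=a\}(Y-g_a^D)h]\le0$, with equality if $h$ is constant;
\item[(b)] $h\le r_a^D$ implies $h\le g_a^D$, and $h\ge r_a^D$ implies
$h\ge g_a^D$.
\end{enumerate}
\end{lemma}

The observed regression $r_1^D$ lies above $E\{m_1(V)\mid D\}$, which is monotone.
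By (b), the constraint cannot push the fit below that function.

\begin{lemma}\label{l:lower}
Under Assumptions~\ref{a:causal} and~\ref{a:mono}, if $V$ is conditionally
positively dependent on $D$, then $\mu_1^{\iso}(D)\ge E\{Y(1)\}$ and
$\mu_0^{\iso}(D)\le E\{Y(0)\}$.
\end{lemma}

Next, the inverse propensity weights of every adjustment set are monotone.
Property~(a) therefore compares one isotonic fit with all adjustment sets at once.

\begin{lemma}\label{l:upper}
Under Assumptions~\ref{a:causal} and~\ref{a:mono}, if $D'\preceq D$ and $V$ is
conditionally positively dependent on $D'$, then
$\mu_1^{\iso}(D)\le\mu_1^{\adj}(D')$ and $\mu_0^{\iso}(D)\ge\mu_0^{\adj}(D')$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:causal}--\ref{a:dep}, for all coarsenings $D'\preceq D$,
\begin{equation}\label{eq:main}
E\{Y(1)\}\le\mu_1^{\iso}(D)\le\mu_1^{\adj}(D'),\qquad
E\{Y(0)\}\ge\mu_0^{\iso}(D)\ge\mu_0^{\adj}(D').
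\end{equation}
In particular, if $\Psi$ is non-decreasing in its first argument and non-increasing
in its second, then
\[
\Psi\big[E\{Y(1)\},E\{Y(0)\}\big]\le
\Psi\big\{\mu_1^{\iso}(C),\mu_0^{\iso}(C)\big\}\le
\inf_{D'}\Psi\big\{\mu_1^{\adj}(D'),\mu_0^{\adj}(D')\big\},
\]
where the infimum is over all coarsenings, including no adjustment and full
adjustment.
\end{theorem}

\begin{proof}
Lemmas~\ref{l:lower} and~\ref{l:upper} give \eqref{eq:main}. Take $D=C$ and apply
$\Psi$.
\end{proof}

\begin{remark}
First, $\Psi$ may be the risk difference, risk ratio or odds ratio. Second, if $e$
is non-increasing in all coordinates, exchanging the treatment labels reverses every
inequality, and the procedure is unchanged. If $m_0$ and $m_1$ are non-increasing,
one fits non-increasing regressions. Third, the result carries over to the effect on
the treated. By Lemma~\ref{l:proj}(a), the identity
$E(Z\mid A=1)=[E(Z)-E\{(1-A)Y\}]/P(A=1)$ holds for $Z=g_0^D$, as it does for
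$Z=Y(0)$ and $Z=r_0^{D'}$.
\end{remark}

\section{Examining Assumption~\ref{a:dep} and the working model}\label{s:exam}
We give two settings in which Assumption~\ref{a:dep} holds. Neither restricts the
number of confounders or the accuracy of the proxies.

\begin{proposition}[Independent confounders]\label{p:blocks}
Suppose that the coordinates of $V$ split into mutually independent blocks. Suppose
that each block is either a single variable, measured or not, or a pair $(U_i,C_j)$
for which $P(U_i>u\mid C_j=c)$ is non-decreasing in $c$ for every $u$. Then
Assumption~\ref{a:dep} holds.
\end{proposition}

The condition on a pair holds for binning, for log-concave additive noise such as
the Gaussian and Laplace privacy mechanisms, and for any proxy with positive
likelihood ratio dependence (Lehmann, 1966; Zhang and Lee, 2024).

\begin{proposition}[Total positivity]\label{p:mtp}
Suppose that $V$ has a strictly positive density $p$ on $\mathcal V$ with respect to
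a product of $\sigma$-finite measures, with all marginal densities finite
everywhere. If $p(v)p(v')\le p(v\wedge v')p(v\vee v')$ for all $v,v'$, then
Assumption~\ref{a:dep} holds.
\end{proposition}

This inequality is preserved under products. It therefore covers dependent
confounders with a totally positive density, each measured by any number of
conditionally independent proxies with positive likelihood ratio dependence. The
next result shows that Assumption~\ref{a:dep} cannot be weakened.

\begin{theorem}[Necessity of the dependence condition]\label{thm:nec}
Fix the law of $V$ and a coarsening $D$. Suppose that
$E\{Y(1)\}\le\mu_1^{\iso}(D)\le\mu_1^{\adj}(D)$ for every treatment and outcome
satisfying Assumptions~\ref{a:causal} and~\ref{a:mono}. Then $V$ is conditionally
positively dependent on $D$. Consequently, \eqref{eq:main} holds for all such
treatments and outcomes and all $D'\preceq D$ if and only if
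Assumption~\ref{a:dep} holds.
\end{theorem}

One might hope that a linear, additive, smooth or sparse working model would serve
equally well. None does, even against only two competitors.

\begin{theorem}[Uniqueness of the working model]\label{thm:unique}
Let $\mathcal C$ be a product of finite sets of integers, and let $\mathcal G$ be a
nonempty closed set of real functions on $\mathcal C$. The following are equivalent.
\begin{enumerate}
\item[(a)] Whenever Assumptions~\ref{a:causal}--\ref{a:dep} hold and $C$ has support
$\mathcal C$, every minimizer $g\in\mathcal G$ of $E[A\{Y-g(C)\}^2]$ satisfies
\[
|E\{g(C)\}-E\{Y(1)\}|\le
\min\big[\,|\mu_1^{\unadj}-E\{Y(1)\}|,\ |\mu_1^{\adj}(C)-E\{Y(1)\}|\,\big].
\]
\item[(b)] $\mathcal G$ is the set of all non-decreasing functions on $\mathcal C$.
\end{enumerate}
\end{theorem}

Both examples below satisfy Assumptions~\ref{a:causal}--\ref{a:dep} and have no
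treatment effect. Biases are on the difference scale.

\begin{example}[Ordinary adjustment fails with two confounders]\label{ex:two}
Let $U_1,U_2,C_2$ be independent Bernoulli$(1/2)$ variables. Put $C_1=U_1$,
$e=(1+U_1+U_2)/4$ and $Y=U_2$. The unadjusted bias is $1/4$, and ordinary adjustment
for $C$ raises it to $4/15$. The isotonic bias is $1/4$. By continuity, ordinary
adjustment still increases bias if $C_1$ is slightly noisy, $C_2$ is a slightly
informative nondifferential proxy of $U_2$, and $U_1$ has a small positive effect
on $Y$.
\end{example}

\begin{example}[Every adjustment set fails]\label{ex:gain}
Let $U,C_1,C_2$ be independent Bernoulli$(1/2)$ variables and let $0<\delta\le1/4$.
Put
\[
e=\begin{cases}\delta(1+U),&C_2=0,\\ 1/2,&C_2=1,\end{cases}\qquad
Y=\begin{cases}U/2,&C_1=0,\\ (1+C_2)/2,&C_1=1.\end{cases}
\]
Thus $C_2$ is an instrument when $C_1=0$ and a confounder when $C_1=1$. Every
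ordinary adjustment has bias at least $1/48$. Isotonic adjustment for $C$ has bias
at most $\delta/5$.
\end{example}

\section{Finite samples and general treatments}
\subsection{The plug-in estimator}
Write $P_n$ for the average over $n$ independent observations.

\begin{proposition}\label{p:sample}
Suppose that Assumption~\ref{a:causal} holds, that $Y\in[0,1]$, and that $D$ takes
values in a grid of $N$ points. Let $\hat g_a$ be any minimizer of
$P_n[1\{A=a\}\{Y-g(D)\}^2]$ over non-decreasing $g$ with values in $[0,1]$. Then
\[
E\,|P_n\hat g_a(D)-\mu_a^{\iso}(D)|\le3\{N/(\epsilon n)\}^{1/2}.
\]
\end{proposition}

The bound does not deteriorate when some cells are rare or empty. It does grow
exponentially with $d$, so for many covariates we turn to linear regression.

\subsection{Partially linear and linear regression}
From here to the end of the section, $A$ is real-valued, $A$ and $Y$ are
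square-integrable, and the effect is a constant $\tau$.

\begin{assumption}[Partially linear model]\label{a:pl}
$A=e(V)+\zeta$ and $Y=\tau A+m(V)+\xi$, where $e$ and $m$ are non-decreasing and
square-integrable, $E(\zeta\mid V)=0$, $\var(\zeta)>0$ and $E(\xi\mid A,V)=0$.
\end{assumption}

Ordinary adjustment gives $\tau_D=E\{\cov(A,Y\mid D)\}/E\{\var(A\mid D)\}$. Let
$\tau^{\iso}$ be the value of $t$ that minimizes $E(Y-tA-g)^2$ over $t\in\mathbb R$
and $g\in\M(C)$. Huang (2002) studied this type of fit under correct specification.

\begin{assumption}[Linear model]\label{a:lin}
All variables have mean zero, $A=\alpha^\top V+\zeta$ and
$Y=\tau A+\gamma^\top V+\xi$, with $\alpha,\gamma\ge0$. The error $\zeta$ is
uncorrelated with $V$ and has positive variance, and $\xi$ is uncorrelated with
$(A,V)$. The matrix $\cov(V)$ is invertible, and its inverse has no positive
off-diagonal entry.
\end{assumption}

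The last condition says that partial correlations are nonnegative. For Gaussian $V$
it is equivalent to total positivity (Karlin and Rinott, 1983). For
$S\subseteq\{1,\dots,d\}$, let $\tau_S$ be the coefficient of $A$ in the population
regression of $Y$ on $(A,C_S)$. Let $\tau^+$ be the value of $t$ that minimizes
$E(Y-tA-\beta^\top C)^2$ over $t\in\mathbb R$ and $\beta\ge0$.

\begin{theorem}\label{thm:linear}
(a) Under Assumptions~\ref{a:dep} and~\ref{a:pl},
$\tau\le\tau^{\iso}\le\inf_D\tau_D$.

\noindent(b) Under Assumption~\ref{a:lin}, $\tau\le\tau^+=\min_S\tau_S$.
\end{theorem}

Thus one convex program finds the least biased of $2^d$ regressions. In a sample,
taking the smallest of the $2^d$ estimates can overfit, and many of them are
undefined when $d>n$. The constrained fit remains accurate, with no sparsity
assumption or penalty. Scale each $C_j$ to unit variance, and define
\[
q=\max\Big\{\big(\textstyle\sum_j\beta_j\big)^2:\beta\ge0,\
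\var(\beta^\top C)\le1\Big\},\qquad
\nu=\min_{b\in\mathbb R^d}\frac{\var(A-b^\top C)}{\var(A)}.
\]
The quantity $1/q$ is the population version of the self-regularization constant of
Meinshausen (2013) and Slawski and Hein (2013). Here $q$ acts as an effective number
of confounders. Under Assumption~\ref{a:lin} all correlations within $V$ are
nonnegative, so $1\le q\le d$. If each $C_j$ measures one of $k$ nonnegatively
correlated confounders with classical error and reliability at least $\rho$, then
$\var(\beta^\top C)\ge\rho(\sum_j\beta_j)^2/k$ for $\beta\ge0$. Hence $q\le k/\rho$,
however large $d$ is.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{a:lin} holds and that every nonzero linear combination
$Z$ of $(Y,A,C)$ satisfies $E\exp[Z^2/\{K^2E(Z^2)\}]\le2$. For $x\ge0$, put
$\delta_n=K^2[\{q\log(2d)+x^2\}/n]^{1/2}$. There are absolute constants $c_0,c_1>0$
such that, if $\delta_n\le c_0\nu^{1/2}$, then with probability at least
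$1-\exp(-x^2)$, every minimizer $(\hat\tau,\hat\beta)$ of
$P_n(Y-tA-\beta^\top C)^2$ over $t\in\mathbb R$ and $\beta\ge0$ satisfies
\[
\big|\hat\tau-\min_S\tau_S\big|\le
c_1\,\delta_n\,\nu^{-3/2}\{\var(Y)/\var(A)\}^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d=k\ell$ for integers $k\ge1$ and $\ell\ge2$, and suppose that
$s=[k\log\{1+\ell/(4k)\}/n]^{1/2}\le1/2$. For every estimator based on $n$
observations of $(Y,A,C)$, there is a Gaussian model satisfying
Assumption~\ref{a:lin}, with $q\le2k$, $\nu\ge2/3$, $\var(Y)=1$ and
$2\le\var(A)\le3$, in which the estimator lies at distance at least $s/25$ from the
interval $[\tau,\min_S\tau_S]$ with probability at least $1/3$.
\end{theorem}

When $d\ge k^3$, $s$ has order $\{k\log(2d)/n\}^{1/2}$. In that regime the rate of
Theorem~\ref{thm:upper} is optimal in $q$, $d$ and $n$, even for the easier task of
landing anywhere between the truth and the best adjustment.

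\section{A closer comparison to previous literature}
\subsection{Mismeasured confounders}
Zhang and Lee (2024) assume that a scalar $U$ is regression dependent on its proxy,
both marginally and within each treatment arm. They deduce that $r_a^C$ is monotone.
In that case $g_a^C=r_a^C$, so for square-integrable outcomes their theorem follows
from Theorem~\ref{thm:main} and Proposition~\ref{p:blocks}. Isotonic adjustment
needs only the marginal condition. Ogburn and VanderWeele (2013) treat multiple
confounders under further assumptions, and Zhang and Lee remark that attenuation
extends to independent confounders. Example~\ref{ex:two} shows that, for ordinary
adjustment, this extension requires more than monotone effects and likelihood ratio
dependence of each proxy. For isotonic adjustment those conditions suffice.

\subsection{Instruments}
In Theorem~1 of Ding et al.\ (2017), bias is amplified because the observed
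regression is non-increasing in a scalar instrument. Its isotonic fit is then
constant, so isotonic adjustment discards the instrument. Those authors ask for
conditions that rule out amplification. Theorem~\ref{thm:main} rules it out under
Assumptions~\ref{a:causal}--\ref{a:dep} by changing the fit, and it also covers
covariates with direct effects on the outcome.

\subsection{Monotone instrument bounds}
The two facts used in Lemma~\ref{l:lower} correspond to the monotone treatment
selection and monotone instrument assumptions of Manski and Pepper (2000). For
finitely supported $C$, they yield the upper bound
$E\{\min_{c\ge C}r_1^C(c)\}$ on $E\{Y(1)\}$. By Lemma~\ref{l:proj}(b), this is at
most $\mu_1^{\iso}(C)$. Hence isotonic adjustment is not in general a sharp bound,
and Theorem~\ref{thm:main} shows that their bound also dominates every adjustment
set. Their bound, however, can be determined by one arbitrarily rare cell, and its
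plug-in estimator is biased towards overcorrection (Manski and Pepper, 2009).
Isotonic adjustment has the uniform error bound of Proposition~\ref{p:sample}.

\section{Discussion}
The attenuation results discussed above use monotonicity to analyze an unconstrained
adjustment. Under positive dependence, imposing the same monotonicity on the fit
extends attenuation to any number of confounders and dominates every ordinary
adjustment set. The assumptions are substantive. All variables must push the bias
the same way, and the direction of their effect on the outcome must be known.
Assumption~\ref{a:dep} typically fails for a covariate that measures the sum of two
independent unmeasured variables, as in M-bias. We do not treat measurement error
caused by the treatment or the outcome, and we do not compare two nonparametric
isotonic adjustments with each other. Optimal rates for continuous covariates, and a
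version for time-varying treatments, are left open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. (1972).
\emph{Statistical Inference under Order Restrictions}. Wiley.

Ding, P., VanderWeele, T. J., and Robins, J. M. (2017). Instrumental variables as
bias amplifiers with general outcome and confounding. \emph{Biometrika},
104:291--302.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random
variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474.

Fewell, Z., Davey Smith, G., and Sterne, J. A. C. (2007). The impact of residual and
unmeasured confounding in epidemiologic studies: a simulation study. \emph{Am. J.
Epidemiol.}, 166:646--655.

Gabriel, E. E., Pe\~na, J. M., and Sj\"olander, A. (2022). Bias attenuation results
for dichotomization of a continuous confounder. \emph{J. Causal Inference},
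10:515--526.

Greenland, S. (1980). The effect of misclassification in the presence of covariates.
\emph{Am. J. Epidemiol.}, 112:564--569.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity
constraints. \emph{J. Statist. Plann. Inference}, 107:343--351.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in
sparse regression. \emph{Electron. J. Statist.}, 4:1476--1526.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related
correlation inequalities. I. \emph{J. Multivariate Anal.}, 10:467--498.

Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal
distributions. \emph{Linear Algebra Appl.}, 52/53:419--438.

Ketz, P. and McCloskey, A. (2021). Short and simple confidence intervals when the
directions of some effects are known. arXiv:2109.08222.

Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.},
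37:1137--1153.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for
bounding the deviation of random matrices on geometric sets. In \emph{Geometric
Aspects of Functional Analysis}. Springer. arXiv:1603.00897.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: with an
application to the returns to schooling. \emph{Econometrica}, 68:997--1010.

Manski, C. F. and Pepper, J. V. (2009). More on monotone instrumental variables.
\emph{Econom. J.}, 12:S200--S216.

Meinshausen, N. (2013). Sign-constrained least squares estimation for
high-dimensional regression. \emph{Electron. J. Statist.}, 7:1607--1631.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects
with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

Myers, J. A., et al.\ (2011). Effects of adjusting for instrumental variables on
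bias and precision of effect estimates. \emph{Am. J. Epidemiol.}, 174:1213--1222.

Ogburn, E. L. and VanderWeele, T. J. (2012). On the nondifferential
misclassification of a binary confounder. \emph{Epidemiology}, 23:433--439.

Ogburn, E. L. and VanderWeele, T. J. (2013). Bias attenuation results for
nondifferentially mismeasured ordinal and coarsened confounders. \emph{Biometrika},
100:241--248.

Pearl, J. (2010). On a class of bias-amplifying variables that endanger effect
estimates. \emph{Proc. 26th Conf. Uncertainty in Artificial Intelligence}.

Pe\~na, J. M., Balgi, S., Sj\"olander, A., and Gabriel, E. E. (2021). On the bias of
adjusting for a non-differentially mismeasured discrete confounder. \emph{J. Causal
Inference}, 9:229--249.

Preston, C. J. (1974). A generalization of the FKG inequalities. \emph{Comm. Math.
Phys.}, 36:233--241.

Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional
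linear models: consistency and sparse recovery without regularization.
\emph{Electron. J. Statist.}, 7:3004--3056.

VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding.
\emph{Biometrics}, 64:702--706.

VanderWeele, T. J. (2019). Principles of confounder selection. \emph{Eur. J.
Epidemiol.}, 34:211--219.

Wooldridge, J. M. (2016). Should instrumental variables be used as matching
variables? \emph{Research in Economics}, 70:232--237.

Zhang, J. and Lee, J. (2024). A general condition for bias attenuation by a
nondifferentially mismeasured confounder. arXiv:2409.12928.\par}

\appendix
\section{Proofs of results from Section 4}
Throughout, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the norm and inner product of
$L^2(P)$. We write $e,m_a$ for $e(V),m_a(V)$.

\subsection{Proof of Lemma~\ref{l:proj}}
Let $\pi=P(A=a\mid D)\in[\epsilon,1-\epsilon]$, and abbreviate $r=r_a^D$. Up to an
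additive constant, the criterion is $E\{\pi(r-g)^2\}$. This is a squared Hilbert
norm equivalent to $\|r-g\|^2$, so it has a unique minimizer $g$ in the closed
convex cone $\M(D)$. Since $g+th\in\M(D)$ for $t\ge0$, differentiating at $t=0$
gives the inequality in (a). Applying it to $h=\pm1$ gives equality for constants.
If $h\le r$, then $g\vee h\in\M(D)$ and $|r-g\vee h|\le|r-g|$ pointwise. Uniqueness
gives $g\vee h=g$. If $h\ge r$, use $g\wedge h$. \qed

\subsection{Proof of Lemma~\ref{l:lower}}
We have $e,m_0,m_1\in\M(V)$. Since $e_Dr_1^D=E(em_1\mid D)$ and
$(1-e_D)r_0^D=E\{(1-e)m_0\mid D\}$,
\begin{equation}\label{eq:r}
r_1^D=E(m_1\mid D)+\frac{\cov(e,m_1\mid D)}{e_D},\qquad
r_0^D=E(m_0\mid D)-\frac{\cov(e,m_0\mid D)}{1-e_D}.
\end{equation}
By Definition~\ref{d:cpd}, both covariances are nonnegative and
$E(m_a\mid D)\in\M(D)$. Lemma~\ref{l:proj}(b) gives $g_1^D\ge E(m_1\mid D)$ and
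$g_0^D\le E(m_0\mid D)$. Take expectations. \qed

\subsection{Proof of Lemma~\ref{l:upper}}
We have $\M(D')\subseteq\M(D)\subseteq\M(V)$. Put $w_1=1/e_{D'}$ and
$w_0=1/(1-e_{D'})$. By Definition~\ref{d:cpd}(i), $e_{D'}\in\M(D')$. The maps
$x\mapsto-1/x$ and $x\mapsto1/(1-x)$ are increasing and Lipschitz on
$[\epsilon,1-\epsilon]$, so $-w_1$ and $w_0$ belong to $\M(D)$.
Lemma~\ref{l:proj}(a) now gives
\begin{align*}
\mu_1^{\adj}(D')&=E(Aw_1Y)\ge E(Aw_1g_1^D)
=\mu_1^{\iso}(D)+E\{w_1\cov(e,g_1^D\mid D')\},\\
\mu_0^{\adj}(D')&=E\{(1-A)w_0Y\}\le E\{(1-A)w_0g_0^D\}
=\mu_0^{\iso}(D)-E\{w_0\cov(e,g_0^D\mid D')\}.
\end{align*}
The final equalities follow by conditioning on $V$ and then on $D'$. Both
covariances are nonnegative by Definition~\ref{d:cpd}(ii). \qed

\section{Proofs of results from Section 5}
In the first two proofs, we merge any bin of probability zero with a neighbor. This
replaces $D$ by a non-decreasing function of itself that equals $D$ almost surely.

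\subsection{Proof of Proposition~\ref{p:blocks}}
The bins are ordered, so the conditional quantile function of $C_j$ given $D_j$ is
non-decreasing in both the level and $D_j$. This also holds if $D_j=C_j$. For a pair
$(U_i,C_j)$, the conditional quantile function of $U_i$ given $C_j$ is
non-decreasing in both arguments by hypothesis. Generate each $C_j$ from $D_j$, and
then each $U_i$, by applying these quantile functions to independent uniform
variables. For an unpaired $U_i$, use its marginal quantile function. Because the
blocks are independent, $(V,D)$ has the law of $(\Phi(D,W),D)$, where $\Phi$ is
non-decreasing in all arguments and $W$ is a vector of independent uniform
variables, independent of $D$.

For bounded non-decreasing $f$, the function
$E(f\mid D=t)=E[f\{\Phi(t,W)\}]$ is therefore non-decreasing in $t$. This is~(i).
Two bounded non-decreasing functions of independent variables have nonnegative
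covariance (Esary et al., 1967). Applying this to $f\{\Phi(t,W)\}$ and
$h\{\Phi(t,W)\}$ gives~(ii). \qed

\subsection{Proof of Proposition~\ref{p:mtp}}
We use the following inequality (Preston, 1974; Karlin and Rinott, 1980). Let
$p_1,p_2$ be probability densities with respect to a product of $\sigma$-finite
measures on a product of subsets of $\mathbb R$. If
$p_1(z)p_2(z')\le p_1(z\wedge z')p_2(z\vee z')$ for all $z,z'$, then
$\int\phi p_1\le\int\phi p_2$ for every bounded non-decreasing $\phi$.

Write $v=(x,z)$, where $x$ collects the covariates that $D$ keeps intact. Then
$D=(x,b)$, where $b$ is a vector of bin labels. Let $B_b$ be the set of $z$ with
labels $b$. The conditional density of $z$ is
$p_{x,b}(z)\propto p(x,z)1\{z\in B_b\}$, with a positive and finite normalizing
constant. Suppose that $(x,b)\le(x',b')$. Each $\chi_j$ commutes with minima and
maxima, so $z\in B_b$ and $z'\in B_{b'}$ imply $z\wedge z'\in B_b$ and
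$z\vee z'\in B_{b'}$. Hence $p_1=p_{x,b}$ and $p_2=p_{x',b'}$ satisfy the condition
above. For bounded non-decreasing $f$,
\[
\int f(x,\cdot)\,p_{x,b}\le\int f(x,\cdot)\,p_{x',b'}\le
\int f(x',\cdot)\,p_{x',b'},
\]
which is (i). For (ii), add a constant so that $h\ge1$, and apply the inequality
with $p_1=p_{x,b}$, $p_2\propto h(x,\cdot)p_{x,b}$ and $\phi=f(x,\cdot)$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}
It suffices to consider non-decreasing functions with values in $[0,1]$. Let $f$ be
such a function of $V$.

\emph{Part (ii) of Definition~\ref{d:cpd}.} Let $h$ be another such function of $V$,
and put $e=(1+h)/3$. For a box $B=\prod_j(s_j,t_j]$, put
\[
Y(0)=Y(1)=1\{D_j>s_j\text{ for all }j\}\,
\max\big[f,\ 1\{D_j>t_j\text{ for some }j\}\big].
\]
This is a non-decreasing function of $V$. It equals $f$ when $D\in B$ and is a
function of $D$ otherwise. By \eqref{eq:r} and the hypothesis,
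\[
0\le\mu_1^{\adj}(D)-E\{Y(1)\}=E\big[1\{D\in B\}\cov(f,h\mid D)/(3e_D)\big].
\]
Since $e_D$ does not depend on $B$, the right side defines a finite signed measure
in $B$. It is nonnegative on half-open boxes, hence on open sets, and hence on all
Borel sets by regularity. Thus $\cov(f,h\mid D)\ge0$ almost surely.

\emph{Part (i).} Put $r=E(f\mid D)$ and $Y(0)=Y(1)=f$. Now let $h$ be a
non-decreasing function of $D$ with values in $[0,1]$. For $s\in[0,1]$, take
$e=(1+sh)/3$, and let $g^{(s)}$ be the isotonic fit in the treated arm. Then
$g^{(0)}$ is the unweighted projection of $r$ on $\M(D)$, and it does not depend on
$h$. By \eqref{eq:r}, $r_1^D=r$ and $\mu_1^{\adj}(D)=E\{Y(1)\}$, so the hypothesis
forces $E(r-g^{(s)})=0$. Lemma~\ref{l:proj}(a) gives $E\{(1+sh)(r-g^{(s)})\}=0$.
Therefore $E\{h(r-g^{(s)})\}=0$ for $s>0$.

The optimality of $g^{(s)}$ gives $\|r-g^{(s)}\|^2\le(1+s)\|r-g^{(0)}\|^2$. By the
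projection inequality for $g^{(0)}$,
\[
\|g^{(s)}-g^{(0)}\|^2\le\|r-g^{(s)}\|^2-\|r-g^{(0)}\|^2\le s\|r-g^{(0)}\|^2.
\]
Letting $s\downarrow0$ yields $E\{h(r-g^{(0)})\}=0$. This holds for $h=1$ and for
indicators of upper orthants, which form a $\pi$-system generating the Borel sets.
Hence $r=g^{(0)}\in\M(D)$.

The last assertion follows by taking $D'=D$ in one direction and using
Theorem~\ref{thm:main} in the other. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
Theorem~\ref{thm:main} shows that (b) implies (a). Assume (a). The models below have
independent coordinates, so they satisfy Assumption~\ref{a:dep} by
Proposition~\ref{p:blocks}.

\emph{Every non-decreasing $g^*$ lies in $\mathcal G$.} Since $\mathcal G$ is closed
and nonempty, some $g\in\mathcal G$ minimizes $\sum_c\{g^*(c)-g(c)\}^2$. Let
$e_1,\dots,e_d$ be any non-decreasing functions with values in $(0,1)$. Take
$e(c)=\prod_je_j(c_j)$, $P(C=c)\propto1/e(c)$ and $Y(0)=Y(1)=g^*(C)$. Given $A=1$,
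$C$ is uniform, so the same $g$ is a minimizer in all these models. Full adjustment
is unbiased, so (a) gives
\[
\sum_c\{g^*(c)-g(c)\}\prod_j1/e_j(c_j)=0.
\]
The functions $1/e_j$ span all functions of $c_j$, so their products span all
functions on $\mathcal C$. Hence $g^*=g\in\mathcal G$.

\emph{Every $g\in\mathcal G$ is non-decreasing.} Otherwise there are $c'\le c''$,
differing in one coordinate, with $g(c')>g(c'')$. Let $z:\mathcal C\to[0,1]$ be
strictly increasing in each coordinate. Let $U$ be Bernoulli$(1/2)$ and independent
of $C$, and put $e(u,c)=\{1+u+z(c)\}/4$. Then
\[
p(c):=P(U=1\mid A=1,C=c)=\frac{2+z(c)}{3+2z(c)}
\]
is strictly decreasing in each coordinate. For large $\beta>0$, the outcome
$Y(0)=Y(1)=g(C)+\beta\{U-p(C)\}$ is therefore non-decreasing in $(U,C)$. Its
regression in the treated arm is $g$, so $g$ is a minimizer whatever the law of $C$.
Moreover,
\[
\mu_1^{\unadj}-E\{g(C)\}=\cov\{g(C),z(C)\}/\{4P(A=1)\}.
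\]
This is negative for the uniform law on $\{c',c''\}$, which is a product law. It is
thus negative for a nearby product law with full support. For that law,
Theorem~\ref{thm:main} gives $E\{Y(1)\}\le\mu_1^{\unadj}<E\{g(C)\}$, contradicting
(a). \qed

\section{Detailed justification for the examples from Section 5}
Both examples fall under Proposition~\ref{p:blocks}. In Example~\ref{ex:two},
$\mu_1^{\unadj}=5/8$ and $\mu_0^{\unadj}=3/8$. At $C_1=0,1$, the regression $r_1^C$
equals $2/3,3/5$ and $r_0^C$ equals $2/5,1/3$, whatever the value of $C_2$. Both
differences are $4/15$. Both regressions are decreasing, so their isotonic fits are
constant.

In Example~\ref{ex:gain}, $E(Y)=1/2$. At $C=(0,0),(0,1),(1,0),(1,1)$,
\[
r_1^C=\Big(\frac13,\frac14,\frac12,1\Big),\qquad
r_0^C=\Big(\frac{1-2\delta}{2(2-3\delta)},\frac14,\frac12,1\Big).
\]
Among the treated, the odds of $C_2=0$ are $3\delta$. Since
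$C_1\indep(A,U,C_2)$, including $C_1$ does not change an ordinary adjustment. The
bias in the treated arm is $1/48$ if $C_2$ is included, and
$(1-2\delta)/\{8(1+3\delta)\}\ge1/28$ if it is not. By Theorem~\ref{thm:main}, the
control arm can only add to these biases. The isotonic fit leaves $r_0^C$ unchanged
and pools the first two values of $r_1^C$ to $(1+4\delta)/\{4(1+3\delta)\}$. Its
bias is
\[
\frac{\delta}{8(1+3\delta)}+\frac{\delta}{16(2-3\delta)}\le
\frac\delta8+\frac\delta{20}<\frac\delta5.
\]

\section{Proofs of results from Section 6}
\subsection{Proof of Proposition~\ref{p:sample}}
Take $a=1$; the other arm is symmetric. Let $P$ denote expectation over a new
observation, with the sample held fixed. By Lemma~\ref{l:proj}(b), $g=g_1^D$ lies in
$[0,1]$. Truncating an approximating sequence and passing to a subsequence shows
that $g$ has a non-decreasing $[0,1]$-valued version on the grid. Put
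$\hat g=\hat g_1$ and $\Delta=\hat g-g$. Optimality gives $P\{A(Y-g)\Delta\}\le0$
and $P_n\{A(Y-\hat g)\Delta\}\ge0$. Hence
\[
P(A\Delta^2)\le(P_n-P)\{A(Y-\hat g)\Delta\}\le
\sum_t|\Delta(t)|\,(|x_t|+|y_t|),
\]
where $x_t=(P_n-P)(AY1\{D=t\})$, $y_t=(P_n-P)(A1\{D=t\})$, and $t$ ranges over the
support of $D$. Both $x_t$ and $y_t$ have mean square at most $p_t/n$, where
$p_t=P(A=1,D=t)$. The Cauchy--Schwarz inequality gives
$P(A\Delta^2)\le\sum_t(|x_t|+|y_t|)^2/p_t$, whose mean is at most $4N/n$. Finally,
\[
|P_n\hat g-Pg|\le\{P(A\Delta^2)/\epsilon\}^{1/2}+\sum_t|(P_n-P)1\{D=t\}|,
\]
and the right side has mean at most $2\{N/(\epsilon n)\}^{1/2}+(N/n)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
We treat both parts together. In (a), let $\Pi_D=E(\cdot\mid D)$, $K_V=\M(V)$ and
$K_C=\M(C)$. In (b), let $D$ range over the subvectors $C_S$, write $\tau_D=\tau_S$,
and let $\Pi_D$ be projection on the linear span of $D$. Let $K_V$ and $K_C$ be the
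nonnegative linear combinations of the coordinates of $V$ and of $C$, and put
$e=\alpha^\top V$ and $m=\gamma^\top V$. In both cases $K_C\subseteq K_V$, and
\begin{equation}\label{eq:P}
\Pi_Df\in K_C,\qquad\ip{f-\Pi_Df}{h-\Pi_Dh}\ge0\qquad(f,h\in K_V).
\end{equation}
In (a) this follows from Assumption~\ref{a:dep}. In (b), let
$\Theta=\cov(V)^{-1}$, and let $T$ index the coordinates of $V$ outside $C_S$. Write
$\Theta_{TT}=\lambda I-B$, with $\lambda$ the largest eigenvalue of $\Theta_{TT}$.
Then $B$ has nonnegative entries and eigenvalues in $[0,\lambda)$, so
$(\Theta_{TT})^{-1}=\sum_{l\ge0}B^l/\lambda^{l+1}$ has nonnegative entries. The
regression of $V_T$ on $C_S$ has coefficients $-(\Theta_{TT})^{-1}\Theta_{TS}$ and
residual covariance $(\Theta_{TT})^{-1}$. Both are entrywise nonnegative, which
proves \eqref{eq:P}.

Put $A_D=A-\Pi_DA=(e-\Pi_De)+\zeta$. By \eqref{eq:P},
\begin{equation}\label{eq:pos}
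\Pi_DA\in K_C,\qquad\ip f{A_D}\ge0\quad(f\in K_V).
\end{equation}
Thus $\tau_D=\ip Y{A_D}/\|A_D\|^2=\tau+\ip m{A_D}/\|A_D\|^2\ge\tau$. Also, for all
$t$ and $f$,
\begin{equation}\label{eq:id}
\ip{Y-tA-f}{A_D}=(\tau_D-t)\|A_D\|^2-\ip f{A_D}.
\end{equation}
If $f$ is in the range of $\Pi_C$, then $\|tA+f\|\ge|t|\,\|\zeta\|$. Hence the cone
$\mathbb RA+K_C$ is closed, and the minimizer $(t^*,f^*)$ exists and is unique. Its
residual $R=Y-t^*A-f^*$ satisfies
\[
\ip RA=0,\qquad\ip R{f^*}=0,\qquad\ip Rf\le0\quad(f\in K_C).
\]
Therefore $\ip R{A_D}=-\ip R{\Pi_DA}\ge0$. With \eqref{eq:pos} and \eqref{eq:id},
this gives $t^*\le\tau_D$ for every $D$.

Suppose that $t^*<\tau$. Then $h=\Pi_C\{m+(\tau-t^*)e\}$ lies in $K_C$, and
$\Pi_CR=h-f^*$. So $\|\Pi_CR\|^2=\ip R{h-f^*}\le0$, whence $\Pi_CR=0$ and
$\ip R{A_C}=0$. Since $\ip{f^*}{A_C}=0$, \eqref{eq:id} gives $t^*=\tau_C\ge\tau$, a
contradiction.

Finally, in (b), write $f^*=\beta^{*\top}C$ and take $D=C_S$ with
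$S=\{j:\beta_j^*>0\}$. Then $\ip R{C_j}=0$ for $j\in S$, so
$\ip R{A_D}=\ip{f^*}{A_D}=0$. Now \eqref{eq:id} gives $t^*=\tau_S$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Rescale so that $\|A\|=1$ and, unless $Y=0$, $\|Y\|=1$. Keep the notation of the
preceding proof, writing $A_S$ for $A_{C_S}$. A subscript $n$ denotes the empirical
norm or inner product. Define
\[
\mathcal B=\{yY+tA+f-f':\ |y|,|t|\le1,\ f,f'\in K_C,\ \|f\|,\|f'\|\le1\}.
\]
This set is convex and symmetric, and has radius at most $4$.

\emph{Step 1: uniform control.} We use Theorem~1.4 of Liaw et al.\ (2017). Let $G$
have $n$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $T$ be
a bounded set with Gaussian width $w(T)$. Then, with probability at least
$1-\exp(-x^2)$ and for an absolute constant $c$,
\[
\sup_{b\in T}\big|\,|Gb|_2-n^{1/2}|b|_2\big|\le
cK^2\{w(T)+x\sup_{b\in T}|b|_2\}.
\]
Apply this to $\mathcal B$, expressed in an orthonormal basis of the span of
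$(Y,A,C)$. If $\beta\ge0$ and $\|\beta^\top C\|\le1$, then
$\sum_j\beta_j\le q^{1/2}$. The largest absolute value of $d$ standard normal
variables has mean at most $\{2\log(2d)\}^{1/2}$. Hence
$w(\mathcal B)\le2+2\{2q\log(2d)\}^{1/2}$. On an event of the required probability,
therefore,
\[
\big|\|Z\|_n-\|Z\|\big|\le\eta:=c'\delta_n\qquad(Z\in\mathcal B),
\]
with $c'$ absolute. Take $c_0=1/(4c')$, so that $\eta\le\nu^{1/2}/4\le1/4$. Squared
norms then differ by at most $9\eta$ on $\mathcal B$. Since
$(Z\pm Z')/2\in\mathcal B$, polarization gives
\begin{equation}\label{eq:unif}
|\ip Z{Z'}_n-\ip Z{Z'}|\le18\eta\qquad(Z,Z'\in\mathcal B).
\end{equation}

\emph{Step 2: the fit is bounded.} Put $\hat f=\hat\beta^\top C$,
$F=\hat\tau A+\hat f$ and $L=\max(|\hat\tau|,\|\hat f\|)$. Population norms are
computed with the coefficients held fixed. We have $|\hat\tau|\le\nu^{-1/2}\|F\|$ and
$\|\hat f\|\le\|F\|+|\hat\tau|$, so $\|F\|\ge L\nu^{1/2}/2$. Also
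$F\in L\mathcal B$, and in the sample $F$ is the projection of $Y$ on a convex cone.
Thus
\[
L\nu^{1/2}/4\le\|F\|-L\eta\le\|F\|_n\le\|Y\|_n\le5/4.
\]
If $Y=0$, this gives $\hat\tau=0$, and we are done. Otherwise $L\le5\nu^{-1/2}$, so
$R=Y-F\in5\nu^{-1/2}\mathcal B$.

\emph{Step 3: comparison with all subsets.} By \eqref{eq:pos}, $A_S\in\mathcal B$
for every $S$. The sample optimality conditions are $\ip RA_n=0$ and
$\ip R{C_j}_n\le0$, with equality for $j\in\hat S=\{j:\hat\beta_j>0\}$. Hence
$\ip R{A_S}_n\ge0$ for every $S$, with equality for $S=\hat S$. By \eqref{eq:pos},
\eqref{eq:id} and \eqref{eq:unif},
\[
(\tau_S-\hat\tau)\|A_S\|^2\ge\ip R{A_S}\ge-90\eta\nu^{-1/2}
\quad\text{for every }S.
\]
Because $\ip{\hat f}{A_{\hat S}}=0$, we also have
\[
(\tau_{\hat S}-\hat\tau)\|A_{\hat S}\|^2=\ip R{A_{\hat S}}\le90\eta\nu^{-1/2}.
\]
Since $\|A_S\|^2\ge\nu$ for every $S$, the two displays give
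$|\hat\tau-\min_S\tau_S|\le90\eta\nu^{-3/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the second moment method for sparse alternatives (see Ingster et al., 2010).
Let $W_i$, $\varepsilon_{ij}$, $U$ and $\zeta$ be independent standard normal
variables, for $i\le k$ and $j\le\ell$. Put
\[
C_{ij}=(W_i+\varepsilon_{ij})/\sqrt2,\qquad\bar C_i=\ell^{-1}\sum_jC_{ij},\qquad
A=k^{-1/2}\sum_i\bar C_i+U+\zeta,
\]
and let $V=(U,C)$. Each block of $C$ has inverse covariance
$2\{I-\mathbf 1\mathbf 1^\top/(\ell+1)\}$, as Assumption~\ref{a:lin} requires, and
$q\le2k$. Let
$\lambda=\var(\bar C_i)=\cov(\bar C_i,C_{ij})=(1+1/\ell)/2\in(1/2,3/4]$. Then
$\var(A)=2+\lambda$ and $\nu=2/(2+\lambda)\ge2/3$.

Under $P_0$, let $Y$ be an independent standard normal variable, so that
$\tau=\min_S\tau_S=0$. For $J=(j_1,\dots,j_k)\in\{1,\dots,\ell\}^k$, define $P_J$ by
\[
Y=-sA+h\sum_iC_{ij_i}+2sU+\xi,\qquad h=sk^{-1/2},
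\]
where $\xi$ is an independent centered normal variable with variance
$1-s^2(3-\lambda)>0$. This satisfies Assumption~\ref{a:lin} with $\tau=-s$. For
$S=\{(i,j_i):i\le k\}$, we have $\|A_S\|^2=2+\omega$, where
$\omega=\lambda(1-\lambda)\ge3/16$. Hence
\[
\tau_S=-s+\frac{2s}{2+\omega}\le-\frac{3s}{35}.
\]
The target interval is thus $\{0\}$ under $P_0$, and it lies in
$(-\infty,-3s/35]$ under every $P_J$.

Under $P_J$, $Y=X_J+s(U-\zeta)+\xi$, where $X_J=h\sum_i(C_{ij_i}-\bar C_i)$ has
variance $\sigma^2=s^2(1-\lambda)$. The variable $U-\zeta$ is independent of
$(A,C)$. So $Y$ given $(A,C)$ is $N(X_J,1-\sigma^2)$, and $\var(Y)=1$. By Mehler's
formula, the likelihood ratio of one observation is
$L_J=\sum_{l\ge0}\sigma^lH_l(Y)H_l(X_J/\sigma)$, where the $H_l$ are the orthonormal
Hermite polynomials. Therefore
\[
E_0(L_JL_{J'})=\{1-\cov(X_J,X_{J'})\}^{-1},\qquad
\cov(X_J,X_{J'})=\frac{h^2}2\Big(M-\frac k\ell\Big),
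\]
where $M$ is the number of coordinates in which $J$ and $J'$ agree. Since
$h^2M/2\le1/8$, we obtain $E_0(L_JL_{J'})\le\exp(h^2M)$.

Let $\bar P$ be the uniform mixture of the laws $P_J^{\otimes n}$. For independent
uniform $J$ and $J'$, $M$ is binomial with parameters $k$ and $1/\ell$. Thus
\[
1+\chi^2(\bar P,P_0^{\otimes n})\le
\Big\{1+\frac{\exp(nh^2)-1}\ell\Big\}^k=\Big(1+\frac1{4k}\Big)^k\le\exp(1/4).
\]
The total variation distance is at most $\{\exp(1/4)-1\}^{1/2}/2<1/3$. For any
estimator $\tilde\tau$, it follows that either $\tilde\tau\le-3s/70$ with
probability at least $1/3$ under $P_0$, or $\tilde\tau>-3s/70$ with probability at
least $1/3$ under some $P_J$. In either case its distance from the target interval
is at least $3s/70>s/25$. \qed

\end{document}
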